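\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\barf}{\bar{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wasserstein Smoothing Revisited:\\ Optimal Certificates that Grow with Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein adversarial attacks fool an image classifier by moving pixel intensity over short distances. \citet{levine2020} obtained certified robustness against them by adding Laplace noise of standard deviation $\sigma$ to the flows between adjacent pixels. Their proof is a reduction to $L_1$ robustness. Even with the tight $L_1$ certificates now available, it gives a radius of order $\sigma$ at a fixed class probability, however large the image is. In this work, we show that the same smoothed classifier, under the same threat model, is robust to a radius of order $\sigma\sqrt{\sigma/M}/\log^{3/4}(\sigma/M)$ when the brightest normalized pixel $M$ of the clean image is small compared to $\sigma$. For $n\times n$ images with $M$ of order $n^{-2}$, this improves the known radius by a factor of order $n/\log^{3/4}n$. The constants are explicit, and we prove that the rate, including the logarithm, cannot be improved by any i.i.d.\ flow noise of the same variance. We then give an efficiently computable certificate which uses the whole clean image. It is optimal for every image and every class probability, up to a universal constant factor in $\sigma$.
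\end{abstract}

\section{Introduction}

An adversarial attack replaces an image $x$ by a similar image $\tx$ which a classifier labels differently. Similarity is usually measured by an $L_p$ norm. \citet{wong2019} proposed to measure it by the Wasserstein distance instead, so that the attacker pays for each unit of intensity according to how far it is moved. Stronger attacks have since broken the first empirical defences for this threat model \citep{hu2020}, which makes provable guarantees desirable.

Randomized smoothing \citep{lecuyer2019,cohen2019,salman2019} provides such guarantees for arbitrary base classifiers, by averaging their outputs over noisy copies of the input. \citet{levine2020} adapted it to the Wasserstein metric. They observed that the Wasserstein distance is the smallest $L_1$ norm of a flow between two images. They therefore added Laplace noise to flows, and invoked the $L_1$ certificate of \citet{lecuyer2019}.

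That last step can now be sharpened. \citet{teng2020} found the tight $L_1$ certificate for Laplace noise, and \citet{yang2020} did so for every symmetric i.i.d.\ log-concave noise. Inserting these results into the reduction gives the best radii known to us for flow-domain smoothing. All of these radii are $\sigma$ times a function of the class probabilities. In a different direction, \citet{wegel2021} combined the flow domain with white-box network verifiers, and noted that only flows leading to nonnegative images need to be checked. Constraints on pixel values have also been used to improve $L_1$ smoothing certificates \citep{voracek2023}.

In this work, we show that nonnegativity changes the order of magnitude of the smoothing certificate. The worst case of the $L_1$ analysis sends the attacker's entire budget across one edge. However, a pixel cannot give up more intensity than it has. A large flow must therefore be collected from a large region, and most of the budget is spent on collecting it. We make this precise by bounding the smallest $L_2$ norm of a flow, which is a discrete $H^{-1}$ norm, by roughly the $2/3$ power of the Wasserstein distance.

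Related estimates are known in continuous optimal transport. The $H^{-1}$ norm is controlled by the 2-Wasserstein distance when both densities are bounded \citep{loeper2006,peyre2018}. When only one is bounded, the planar transport density lies in $L_p$ for $p<2$ \citep{santambrogio2009}, and refinements in Lorentz spaces are available \citep{dweik2019,santambrogio2023}. Certification calls for an estimate on the grid, at $p=2$, in terms of the 1-Wasserstein distance, with no upper bound on $\tx$.

Our contributions are the following:
\begin{itemize}
\item We give a closed-form certificate for the unmodified Wasserstein-smoothed classifier. It is never smaller than the tight $L_1$ radius, and exceeds it by a factor which grows almost linearly with the side length of the image (Theorem~\ref{thm:main}).
\item We construct a matching attack, which works against every centered i.i.d.\ flow noise of the same variance (Theorem~\ref{thm:flat}).
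\item We give a second certificate, computed by dynamic programming from the clean image, and prove that it is optimal image by image up to a constant factor in the noise level (Theorems~\ref{thm:blocks} and~\ref{thm:optimal}).
\end{itemize}

\section{Background}

An \emph{image} is a probability distribution $x$ on the pixel grid $[n]\times[m]$. We assume $n\le m$ and $m\ge 2$, and we set $M=\max_u x_u$. We write $|u-v|$ for the $L_1$ distance between pixel positions. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

\begin{definition}
The 1-Wasserstein distance $W_1(x,\tx)$ is the minimum of $\sum_{u,v}\Pi_{uv}|u-v|$ over nonnegative matrices $\Pi$ with row sums $x$ and column sums $\tx$.
\end{definition}

Orient each edge between adjacent pixels rightwards or downwards. For a function $\phi$ on pixels and an edge $e$ from $u$ to $v$, let $(\nabla\phi)_e=\phi(v)-\phi(u)$. A \emph{flow} $\delta$ assigns a real number to each edge, and applying it to $x$ yields $x+\nabla^T\delta$. By \citet{ling2007} and \citet[Lemma~1]{levine2020},
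\begin{equation}\label{eq:flow}
W_1(x,\tx)=\min\{\|\delta\|_1:\ \nabla^T\delta=\tx-x\}.
\end{equation}

\begin{definition}
Let $f$ be a base classifier with measurable class scores $f_j:\R^{n\times m}\to[0,1]$. Let $\xi$ be a flow with independent Laplace entries of standard deviation $\sigma$, that is, of scale $b=\sigma/\sqrt2$. The Wasserstein-smoothed classifier is $\barf(x)=\E f(x+\nabla^T\xi)$.
\end{definition}

Throughout, we are given a class $i$ and numbers $0<p_B<p_A<1$ with
\begin{equation}\label{eq:scores}
\barf_i(x)\ge p_A,\qquad \max_{j\ne i}\barf_j(x)\le p_B .
\end{equation}
We call a radius $\rho$ \emph{certified} at $x$ if, for every base classifier satisfying Equation~\ref{eq:scores} and every image $\tx$ with $W_1(x,\tx)\le\rho$,
\begin{equation}\label{eq:robust}
\barf_i(\tx)\ge\max_{j\ne i}\barf_j(\tx).
\end{equation}
Writing $q(p)=\min(p,1-p)$, we summarize the scores by three numbers:
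\begin{equation}\label{eq:params}
\tau=\frac12\int_{p_B}^{p_A}\frac{dp}{q(p)},\qquad
\kappa=\frac12\int_{p_B}^{p_A}\frac{dp}{q(p)\sqrt{2\log(1/q(p))}},\qquad
T=2\log\frac1{\min(p_B,1-p_A)} .
\end{equation}
Theorem~1 of \citet{levine2020} certifies the radius $\frac b2\log(p_A/p_B)$. The tight $L_1$ analysis of Laplace noise gives the radius $b\tau$, which is at least as large because $q(p)\le p$. We take $b\tau$ as our baseline.

\section{Robustness Certificate}

We need two further ways to measure a perturbation $h=\tx-x$.

\begin{definition}
For $h$ with $\sum_u h_u=0$ and for $t>0$, let
\begin{align*}
\|h\|_{-1}&=\min\{\|\delta\|_2:\ \nabla^T\delta=h\}=\max\{\ip{\phi}{h}:\ \|\nabla\phi\|_2\le1\},\\
K(h,t)&=\max\{\ip{\phi}{h}:\ \|\nabla\phi\|_\infty\le1,\ \|\nabla\phi\|_2^2\le t\}.
\end{align*}
\end{definition}

Note that $K(h,t)\le\sqrt t\,\|h\|_{-1}$, and that $K(\tx-x,t)\le W_1(x,\tx)$ by Equation~\ref{eq:flow}. Norms of this mixed type govern the tails of Rademacher sums \citep{montgomery1990}. Such sums appear when the Laplace density is differentiated, and the differential method of \citet{yang2020} then gives the following.

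\begin{lemma}\label{lem:smooth}
Assume Equation~\ref{eq:scores}. If $\|\tx-x\|_{-1}\le b\kappa$, or if $K(\tx-x,T)\le b\tau$, then Equation~\ref{eq:robust} holds.
\end{lemma}

The main step is to show that these conditions hold on a large Wasserstein ball. Let
\[
R(s)=\tfrac32\log(1+s)+s/n .
\]

\begin{lemma}\label{lem:interp}
For all images $x,\tx$ and every integer $s\ge1$,
\[
\|\tx-x\|_{-1}\le\frac{\sqrt{R(s)}}{s}\left(W_1(x,\tx)+\frac{Ms^3}{6}\right).
\]
\end{lemma}

Here $M$ refers to the clean image only. The attacker may make pixels arbitrarily bright.

\begin{theorem}\label{thm:main}
At every image $x$, the radius $\max\{b\tau,\ \max_{s\ge1}\rho_s\}$ is certified, where for integers $s\ge 1$
\begin{equation}\label{eq:main}
\rho_s=\frac{s\,b\kappa}{\sqrt{R(s)}}-\frac{Ms^3}{6}.
\end{equation}
In particular, if $\beta=b\kappa/M$ satisfies $100\le\beta\le n^2$, then the radius
$0.7\,b\kappa\sqrt\beta/(\log\beta)^{3/4}$ is certified.
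\end{theorem}

For square images $M\ge n^{-2}$, so the condition $\beta\le n^2$ holds whenever $b\kappa\le1$. The next result shows that both the power and the logarithm are correct.

\begin{theorem}\label{thm:flat}
Fix $\sigma>0$ and $p_A=1-p_B=p\in(\frac12,1)$. Let $x$ be the uniform $n\times n$ image, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} certifies the radius
$(1-o(1))\,\frac n3\,(\sigma\kappa)^{3/2}\big(\frac{4}{3\log n}\big)^{3/4}$.
\item[(ii)] There are a linear two-class base classifier and an image $\tx$ with $\barf_1(x)\ge p$, $\barf_1(\tx)<\frac12$ and
\[
W_1(x,\tx)\le(1+o(1))\,\frac n3\,\big(\sigma\Phi^{-1}(p)\big)^{3/2}\Big(\frac{2\pi}{\log n}\Big)^{3/4}.
\]
This remains true if the Laplace law is replaced by any fixed law with mean zero and variance $\sigma^2$.
\end{enumerate}
\end{theorem}

The limiting ratio of the two bounds is about $4.9$ at $p=0.9$, and about $4.3$ at $p=0.999$.

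Theorem~\ref{thm:main} sees the image only through $M$, so one bright pixel can weaken it. To remove this loss, we record how the intensity is distributed at every scale.

\begin{definition}\label{def:blocks}
For $s\in\{2,4,8,\dots\}$, cut $[n]$ after every positive multiple of $s$ which is at most $n-s$, and cut $[m]$ by the same rule. The resulting rectangles are the \emph{blocks of scale $s$}. A block $B$ carries its scale $s_B$, and its mass is $x(B)=\sum_{u\in B}x_u$. For $\gamma\ge1$, let
\[
\Lambda(s)=\log\min(s,5\gamma)+s/n,\qquad \omega(s)=\lfloor s^2/\Lambda(s)\rfloor,
\]
and define the \emph{penalty}
\[
P_x(\gamma)=\max\Big\{\sum_{B\in\mathcal A}s_B\,x(B):\ \mathcal A\text{ is a family of disjoint blocks},\ \sum_{B\in\mathcal A}\omega(s_B)\le(48\gamma)^2\,T\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:blocks}
At every image $x$ and for every $\gamma\ge1$, the radius $\gamma b\tau-P_x(\gamma)$ is certified.
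\end{theorem}

Thus the baseline may be multiplied by any $\gamma$, at the price $P_x(\gamma)$. Let $\hat\rho$ be the largest among $b\tau$ and the numbers $\gamma b\tau-P_x(\gamma)$ with $\gamma\in\{2,4,8,\dots\}$ and $\gamma b\tau\le m/2$.

\begin{theorem}\label{thm:optimal}
There is a universal constant $C$ with the following property. Let $x$ be any image, let $\sigma>0$ and $p_A=1-p_B=p\in(\frac12,1)$, and suppose that $\hat\rho\le m/8$. Then there are a linear two-class base classifier and an image $\tx$ with $W_1(x,\tx)\le\hat\rho$ such that, under Wasserstein smoothing with standard deviation $\sigma/C$, we have $\barf_1(x)\ge p$ and $\barf_1(\tx)<\frac12$.
\end{theorem}

So $\hat\rho$ is certified at noise level $\sigma$, and no method based on $x$ and $p$ can certify it at noise level $\sigma/C$. In the excluded case $\hat\rho>m/8$, the radius is already within a factor $16$ of the largest possible distance between two images. The appendix contains the proofs.

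\section{Intuition: Flat Images}

The following rough calculation explains the rate. Suppose that every pixel has intensity $M$, and that the attacker piles up a mass $\mu\gg M$ at one pixel. This requires emptying a region of radius about $r=\sqrt{\mu/M}$, so the cost is
\[
W_1\approx \mu r=\mu^{3/2}/\sqrt M .
\]
At distance $\ell$ from the pile, the incoming mass can be shared among about $\ell$ edges. The squared $L_2$ norm of the flow is therefore about
\[
\sum_{\ell\le r}\ell\,(\mu/\ell)^2\approx\mu^2\log r .
\]
By Lemma~\ref{lem:smooth}, the prediction cannot change until this reaches order $\sigma^2$. Solving for $\mu$ gives a cost of order $\sigma^{3/2}M^{-1/2}\log^{-3/4}(\sigma/M)$. The $L_1$ analysis instead charges the full cost $\mu r$ against the noise, as if it were spent on a single edge. The content of Lemma~\ref{lem:interp} is that no other strategy, such as building many piles or moving mass along long thin paths, does substantially better than one pile.

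\section{Practical Certification Scheme}

Our certificates need no retraining and no extra evaluations of the base classifier. For a hard base classifier, the sampling procedure of \citet{cohen2019} returns a lower confidence bound $p>\frac12$ on the top score, or abstains. With $p_A=p$ and $p_B=1-p$, Equation~\ref{eq:params} becomes
\[
\tau=\log\frac1{2(1-p)},\qquad T=2\log\frac1{1-p},\qquad \kappa=\sqrt T-\sqrt{2\log2}.
\]
Theorem~\ref{thm:main} then needs only a search over the integer $s$. This search does not affect the confidence level, because all of the radii rest on the same event. If the ground metric is Euclidean, as in \citet{wong2019}, every radius should be divided by $\sqrt2$.

The penalty in Theorem~\ref{thm:blocks} is a knapsack problem on a tree. A block of scale larger than $m$ is the whole image, and can be checked separately. The remaining blocks form a tree under inclusion, and their integer weights satisfy $\omega(s_B)\le2|B|$. For each block, we tabulate the best value attainable inside it for each total weight. This table is obtained by merging the tables of its children, and comparing with the option of taking the block itself. Merging two tables costs the product of their lengths, so each pair of pixels is charged $O(1)$ times. Hence $P_x(\gamma)$ is computed exactly in $O(n^2m^2)$ operations.

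\section{Comparisons and Extensions}

\subsection{Comparison to $L_1$ certificates}

Table~\ref{tab:radii} evaluates the formulas at $\sigma=0.01$, the best noise level for MNIST in \citet{levine2020}. We take an image with $M=0.01$ at size $28\times28$ and enlarge it by pixel replication, so that $M=0.01\,(28/n)^2$. The table compares guarantees at equal scores. We have not trained networks at these resolutions.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Radius & $p=0.9$ & $p=0.999$\\
\hline
\citet{levine2020}, any $n$ & 0.0078 & 0.0244\\
Tight $L_1$ radius $b\tau$, any $n$ & 0.0114 & 0.0439\\
\hline
$\rho_s$, $n=28$ & 0.0049 ($s=1$) & 0.0156 ($s=1$)\\
$\rho_s$, $n=224$ & 0.0183 ($s=6$) & 0.0681 ($s=10$)\\
$\rho_s$, $n=896$ & 0.0521 ($s=23$) & 0.2009 ($s=37$)\\
$\rho_s$, $n=3584$ & 0.1625 ($s=88$) & 0.6412 ($s=139$)\\
\hline
\end{tabular}
\caption{Certified radii for the same smoothed classifier. Theorem~\ref{thm:main} returns the larger of $b\tau$ and $\rho_s$.}
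\label{tab:radii}
\end{table}

Holding $\sigma$ fixed as $n$ grows is the natural scaling in two dimensions. For a smooth function $\varphi$ on the unit square, the noise added to the feature $\sum_u\varphi(u/n)x_u$ has variance tending to $\sigma^2\int\|\operatorname{grad}\varphi\|_2^2$. Smooth features are therefore about equally noisy at every resolution. As a fraction of the image width, the $L_1$ radius decays like $1/n$, while ours decays like $\log^{-3/4}n$.

There are two practical limitations. First, at these scores $\rho_s$ overtakes $b\tau$ only when $\sigma$ is about $20M$. At the native resolution of MNIST, our only gain over $b\tau$ is the small one in Corollary~\ref{cor:strict} in the appendix. Second, the constants in Theorems~\ref{thm:blocks} and~\ref{thm:optimal} are large: our proof gives $C=230400$. Those theorems identify the optimal certificate up to constants, and Theorem~\ref{thm:main} is the one intended for numerical use.

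\subsection{Gaussian noise and color images}

Lemma~\ref{lem:interp} does not involve the noise. If $\xi$ is Gaussian, then $\Phi^{-1}$ of each smoothed score is $1/\sigma$-Lipschitz in the $L_2$ norm of the flow \citep{cohen2019,salman2019}. Equation~\ref{eq:main} is then a certified radius with $b\kappa$ replaced by $\frac\sigma2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$. In the setting of Theorem~\ref{thm:flat}, the limiting ratio between attack and certificate becomes $(3\pi/4)^{3/4}<2$, for every $p$.

Theorem~\ref{thm:main} also holds for color images, with the same constants, when intensity is not moved between channels (Corollary~\ref{cor:color} in the appendix).

\section{Conclusion}

We have shown that the reduction from Wasserstein robustness to $L_1$ robustness can lose a factor almost as large as the side length of the image. Using the nonnegativity of images recovers this factor without changing the classifier, and the resulting certificates match explicit attacks up to constants. It remains open to find the exact constants, and to measure the gain on networks trained at high resolution.

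\appendix
\section{Proofs}

\subsection{The smoothing step}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $h=\tx-x\ne0$. Fix a class $j$ and define $G(\delta)=\barf_j(x+\nabla^T\delta)$. The noise has a positive density, so if $G$ ever equals $0$ or $1$ then it is constant. By Equation~\ref{eq:scores}, this happens only if class $i$ has constant score $1$ or another class has constant score $0$. The corresponding comparisons in Equation~\ref{eq:robust} are trivial, so we assume $0<G<1$.

The function $G$ is the convolution of a bounded function with a density whose weak gradient is integrable. Hence $G$ is continuously differentiable, and
\begin{equation}\label{eq:score}
b\,\partial_eG(\delta)=\E[Y\epsilon_e],\qquad Y=f_j(x+\nabla^T(\delta+\xi)),\qquad \epsilon_e=\operatorname{sign}\xi_e .
\end{equation}
The $\epsilon_e$ are independent uniform signs. Let $q=q(G(\delta))$. Replacing $Y$ by $1-Y$ only changes the sign of the vector $\E[Y\epsilon]$, so in bounding its norms we may assume $\E Y=q$. Clearly $\|\E[Y\epsilon]\|_\infty\le q$. For the $L_2$ norm we use the standard level-one argument \citep[Chapter~5]{odonnell2014}. For a unit vector $a$ and $\lambda>0$, Jensen's inequality for the probability measure with density $Y/q$ gives
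\[
\exp\big(\lambda\,\E[Y\ip{a}{\epsilon}]/q\big)\le \E\big[Ye^{\lambda\ip a\epsilon}\big]/q\le e^{\lambda^2/2}/q .
\]
Taking $\lambda=\sqrt{2\log(1/q)}$ yields $\|\E[Y\epsilon]\|_2\le q\sqrt{2\log(1/q)}$.

Since $G$ is constant along $\ker\nabla^T$, its gradient lies in the range of $\nabla$. We may therefore write it as $(q/b)\nabla\phi$, where $\|\nabla\phi\|_\infty\le1$ and $\|\nabla\phi\|_2^2\le2\log(1/q)$. Choose a flow $\delta$ with $\nabla^T\delta=h$. Since $\ip{\nabla\phi}{\delta}=\ip\phi h$, the function $p(t)=G(t\delta)=\barf_j(x+th)$ satisfies
\[
|p'(t)|\le D(p(t))/b,\qquad\text{where } D(p)=q(p)\,K\big(h,2\log(1/q(p))\big).
\]
The function $D$ is positive and continuous on $(0,1)$, because $K(h,t)\le K(h,ct)\le\sqrt c\,K(h,t)$ for $c\ge1$. Let $\Psi$ be an antiderivative of $1/D$. Then $|\Psi(\barf_j(\tx))-\Psi(\barf_j(x))|\le1/b$ for each class $j$.

If $\|h\|_{-1}\le b\kappa$, then $D(p)\le b\kappa\, q(p)\sqrt{2\log(1/q(p))}$. If $K(h,T)\le b\tau$, then $D(p)\le b\tau\, q(p)$ on $[p_B,p_A]$. In both cases, Equation~\ref{eq:params} gives $\Psi(p_A)-\Psi(p_B)\ge2/b$. So for $j\ne i$,
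\[
\Psi(\barf_i(\tx))\ge\Psi(p_A)-1/b\ge\Psi(p_B)+1/b\ge\Psi(\barf_j(\tx)).
\]
As $\Psi$ is strictly increasing, Equation~\ref{eq:robust} follows.
\end{proof}

\subsection{The closed-form certificate}

For a function $\psi$ on pixels, define the \emph{gain} at $u$ by
\[
g(u)=\max_v\big(\psi(v)-\psi(u)-|u-v|\big)\ge0 .
\]
Fix a linear order on the pixels, and let the \emph{target} $u^*$ be the first maximizer. Summing the inequality $\psi(v)-\psi(u)\le|u-v|+g(u)$ against an optimal transport plan gives
\begin{equation}\label{eq:dual}
\ip{\psi}{\tx-x}\le W_1(x,\tx)+\sum_u x_u\,g(u).
\end{equation}
This is the usual weak duality bound for Wasserstein balls \citep{blanchet2019}. It is where we use that $\tx$ is nonnegative.

For a rectangle $Q$, let $E_Q(\psi)$ be the sum of $(\nabla\psi)_e^2$ over the edges inside $Q$. For pixels $u\ne v$, put
\[
a=\|u-v\|_\infty+1,\qquad a'=\min(a,n),
\]
and fix a rectangle $Q(u,v)$ of the grid with $a'$ rows and $a$ columns which contains both pixels.

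\begin{lemma}\label{lem:resist}
For all $\psi$ and all $u\ne v$, we have $(\psi(v)-\psi(u))^2\le R(|u-v|)\,\|\nabla\psi\|_2^2$.
\end{lemma}

\begin{proof}
Let $Q=Q(u,v)$, let $L$ be its graph Laplacian, and let $\pi_t=e^{-tL}$. The effective resistance in $Q$ is
\[
\mathcal R(u,v)=\int_0^\infty\big(\pi_t(u,u)+\pi_t(v,v)-2\pi_t(u,v)\big)\,dt .
\]
By Thomson's principle, it is the least squared $L_2$ norm of a unit flow from $u$ to $v$ in $Q$. Cauchy--Schwarz then gives $(\psi(v)-\psi(u))^2\le\mathcal R(u,v)E_Q(\psi)$.

We first show that $\mathcal R$ is largest at opposite corners. The kernel $\pi_t$ is the product of the heat kernels of two paths. By reflection, the heat kernel of the path $[k]$ has entries $c_t(i-j)+c_t(i+j-1)$, where $c_t$ is the heat kernel of the cycle $\Z/2k\Z$. The function $c_t$ is even. It is also nonincreasing on $\{0,\dots,k\}$, since the differences $c_t(j)-c_t(j+1)$ for $0\le j<k$ start nonnegative and solve a linear differential system with nonnegative off-diagonal coefficients. The numbers $i-j$ and $i+j-1$ have opposite parity. So every entry of the path kernel lies between $c_t(k-1)+c_t(k)$, its value at $(1,k)$, and $c_t(0)+c_t(1)$, its value at $(1,1)$ and $(k,k)$. Thus opposite corners maximize the integrand for every $t$.

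Between opposite corners we use the classical P\'olya urn flow \citep[Chapter~9]{levin2017}. Place one corner at $(0,0)$. For $1\le\ell<a'$, each pixel $(i,j)$ with $i+j=\ell-1$ sends $\frac{i+1}{\ell(\ell+1)}$ to $(i+1,j)$ and $\frac{j+1}{\ell(\ell+1)}$ to $(i,j+1)$. This carries the uniform distribution on one antidiagonal to the uniform distribution on the next. The squared norm of this step is
\[
\frac{2\sum_{i=1}^\ell i^2}{\ell^2(\ell+1)^2}=\frac{2\ell+1}{3\ell(\ell+1)}\le\frac{3}{2(2\ell+1)}\le\frac34\log\frac{\ell+1}{\ell}.
\]
The first inequality is equivalent to $\ell^2+\ell\ge2$. These steps contribute at most $\frac34\log a'$ in total. Next, translate the last antidiagonal by $a-a'$ columns, which contributes $(a-a')/n$. Finish with the mirror image of the first part. The three parts use disjoint edges, so
$\mathcal R(u,v)\le\frac32\log a'+(a-a')/n\le R(|u-v|)$.
\end{proof}

The next lemma bounds the total gain of all pixels at a given distance from their targets, regardless of how many targets there are. Let $H_d=\sum_{\ell=1}^d1/\ell$.

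\begin{lemma}\label{lem:layer}
For $d\ge1$, let $U_d=\{u:|u-u^*|=d\}$. Then $\sum_{u\in U_d}g(u)\le\frac14H_d\,\|\nabla\psi\|_2^2$.
\end{lemma}

\begin{proof}
We claim that every pixel $w$ in the rectangle spanned by $u$ and $u^*$ has $w^*=u^*$. Indeed, $|u-u^*|=|u-w|+|w-u^*|$, so for every $v$,
\[
\psi(v)-|w-v|\le\psi(v)-|u-v|+|u-w|\le\psi(u^*)-|u-u^*|+|u-w|=\psi(u^*)-|w-u^*| .
\]
Hence $u^*$ is a maximizer for $w$, and every maximizer for $w$ is a maximizer for $u$. The claim follows from the tie-breaking rule.

We send a random walk of $d$ steps from each $u\in U_d$ to $u^*$. The four rotations of the quadrant $\{(i,j):i\ge1,\ j\ge0\}$ partition $\Z^2\setminus\{0\}$. Take $u^*$ as the origin, and rotate so that $u$ lies in this quadrant. Call $\ell=i+j$ the level of $(i,j)$. From a point of level $\ell\ge2$, the walk moves to $(i-1,j)$ with probability $\frac{i-1}{\ell-1}$, and to $(i,j-1)$ with probability $\frac{j}{\ell-1}$. From $(1,0)$ it moves to the origin. The walk stays in its quadrant until the last step. By the claim, it visits only pixels with target $u^*$.

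Consider all of the walks with one given target and one given quadrant. At most one of them starts at each point of level $d$. The transition probabilities into a point $(i,j)$ of level $\ell\ge1$ sum to $\frac i\ell+\frac{j+1}\ell=\frac{\ell+1}\ell$. By downward induction on $\ell$, the expected number of these walks through any point of level $\ell$ is at most $d/\ell$.

Let $\theta$ be the expected total flow of all the walks, and let $N=|U_d|$. If an edge is used, its endpoints have a common target, and it is crossed from the endpoint farther from that target. So the edge determines the target, the quadrant and the level $\ell$ of every walk crossing it, and it carries at most $d/\ell$. The edges leaving level $\ell$ carry a total of $N$. Therefore $\|\theta\|_2^2\le\sum_{\ell=1}^dNd/\ell=NdH_d$, and
\[
\sum_{u\in U_d}g(u)=\ip{\nabla\psi}{\theta}-Nd\le\|\nabla\psi\|_2\sqrt{H_d}\,\sqrt{Nd}-Nd\le\tfrac14H_d\|\nabla\psi\|_2^2 .\qedhere
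\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\psi$ satisfy $\|\nabla\psi\|_2\le s/\sqrt{R(s)}$. Suppose that $g(u)>0$, and let $d=|u-u^*|\ge1$. By Lemma~\ref{lem:resist},
\[
d<\psi(u^*)-\psi(u)\le s\sqrt{R(d)/R(s)} .
\]
Since $R$ is concave and $R(0)=0$, the function $y^2/R(y)$ is increasing. Hence $d<s$. Also,
$\sum_{d=1}^{s-1}H_d=s(H_s-1)\le s\log s\le\frac23sR(s)$. Lemma~\ref{lem:layer} now gives
\[
\sum_ux_u\,g(u)\le M\sum_{d=1}^{s-1}\sum_{u\in U_d}g(u)\le\frac M4\cdot\frac{s^2}{R(s)}\cdot\frac23\,sR(s)=\frac{Ms^3}6 .
\]
Insert this into Equation~\ref{eq:dual} and maximize over $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W_1(x,\tx)\le b\tau$, then $K(\tx-x,T)\le b\tau$. If $W_1(x,\tx)\le\rho_s$, then $\|\tx-x\|_{-1}\le b\kappa$ by Lemma~\ref{lem:interp}. In both cases Lemma~\ref{lem:smooth} applies.

For the last statement, let $y=\sqrt\beta/(\log\beta)^{1/4}$ and $s=\lceil y\rceil$. Since $\beta\ge100$, we have $6.8\le y\le0.69\sqrt\beta$. Hence $s\le1.15y$ and $s+1\le\sqrt\beta\le n$. It follows that $R(s)\le\frac34\log\beta+1\le\log\beta$, and so
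\[
\rho_s\ge\frac{M\beta y}{\sqrt{\log\beta}}-\frac{1.15^3}{6}My^3=\Big(1-\frac{1.15^3}{6}\Big)My^3\ge\frac{0.7\,b\kappa\sqrt\beta}{(\log\beta)^{3/4}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
(i) Here $M=n^{-2}$. Let $A=b\kappa/\sqrt{\frac32\log n}$ and $s=\lceil n\sqrt{2A}\,\rceil$. Then $R(s)\sim\frac32\log n$, so $\rho_s\sim\frac n3(2A)^{3/2}$. Substituting $b=\sigma/\sqrt2$ gives the claim.

(ii) Fix $z>z'>\Phi^{-1}(p)$, and let $k=\lceil n\sqrt{z\sigma}\,(2\pi/\log n)^{1/4}\rceil$. Then $k\le n$ for large $n$, and $\log k\sim\log n$. Index the pixels by $\{0,\dots,n-1\}^2$, and define
\[
\phi(u)=\max\Big(0,\ \log\frac{k}{1+\|u\|_2}\Big).
\]
We have $\|\nabla\phi\|_\infty\le1$ and $\sum_u\phi(u)=O(k^2)$. For $1\le\|u\|_2\le k-2$, the two edges leaving $u$ contribute $\|u\|_2^{-2}+O(\|u\|_2^{-3})$ to $\|\nabla\phi\|_2^2$. All other edges contribute $O(1)$ in total. Summing over the quarter disk gives $\|\nabla\phi\|_2^2\sim\frac\pi2\log n$.

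Form $\tx$ by moving the mass of all $k(k+1)/2$ pixels with $|u|<k$ to the origin. Then
\[
W_1(x,\tx)\le\frac1{n^2}\sum_{d<k}d(d+1)\sim\frac n3(z\sigma)^{3/2}\Big(\frac{2\pi}{\log n}\Big)^{3/4},
\qquad
\ip\phi{\tx-x}\sim\frac{k^2\log k}{2n^2}\sim z\sigma\|\nabla\phi\|_2 .
\]
Let the base classifier assign $y$ to class~1 exactly when $\ip\phi{y-x}\le z'\sigma\|\nabla\phi\|_2$. Since $\|\nabla\phi\|_\infty/\|\nabla\phi\|_2\to0$, the Lindeberg theorem shows that $\ip{\nabla\phi}{\xi}/(\sigma\|\nabla\phi\|_2)$ is asymptotically standard normal, for any centered i.i.d.\ noise of variance $\sigma^2$. Hence $\barf_1(x)\to\Phi(z')>p$ and $\barf_1(\tx)\to\Phi(z'-z)<\frac12$. Since $z$ can be arbitrarily close to $\Phi^{-1}(p)$, the claim follows.
\end{proof}

\subsection{The image-dependent certificate}

We record some consequences of Definition~\ref{def:blocks}. Every cut at scale $2s$ is a cut at scale $s$, so any two blocks are nested or disjoint. A block of scale $s\le m$ has width in $[s,2s)$. Its height is in $[s,2s)$ if $s\le n$, and equals $n$ otherwise. At scales $s>m/2$, the only block is the whole image. Finally, $\Lambda(s)\le s^2$ and $\Lambda(2s)\le2\Lambda(s)$. So $\omega$ is nondecreasing, and $\omega(s)\ge s^2/(2\Lambda(s))$.

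\begin{lemma}\label{lem:twopoint}
Let $\gamma\ge1$ and $\|\nabla\psi\|_\infty\le\gamma$. Suppose that $u\ne v$ and $r=\psi(v)-\psi(u)>|u-v|$. Let $s$ be the least power of two with $s\ge r$. Then both sides of $Q=Q(u,v)$ are at most $s$, and $E_Q(\psi)\ge\omega(s)/144$.
\end{lemma}

\begin{proof}
Since $|u-v|$ is a positive integer smaller than $r$, we have $2\le a\le\lceil r\rceil\le s$. Choose squares $\{u\}=S_1\subset S_2\subset\dots\subset S_{a'}\subseteq Q$, where $S_j$ has side $j$.

In one dimension, the flow from the uniform distribution on $[j]$ to that on $[j+1]$ carries $\frac{i}{j(j+1)}$ across the $i$-th edge, and has $L_1$ norm $\frac12$. Apply this in each of the $j$ rows of $S_j$, and then in each of the $j+1$ columns of $S_{j+1}$. We obtain a flow $\theta_j$ from the uniform distribution on $S_j$ to that on $S_{j+1}$, with $\|\theta_j\|_1=1$ and $\|\theta_j\|_\infty\le\frac1{j(j+1)}$. Using $|\ip{\theta_i}{\theta_j}|\le\|\theta_i\|_1\|\theta_j\|_\infty$ for $i\le j$, we get for $1\le k\le a'$
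\[
\Big\|\sum_{j=k}^{a'-1}\theta_j\Big\|_2^2\le\sum_{j=k}^{a'-1}\frac{2(j-k)+1}{j(j+1)}\le\sum_{j=k}^{a'-1}\frac2{j+1}\le2\log\frac{a'}k .
\]
For $j<k$ we use $|\ip{\nabla\psi}{\theta_j}|\le\gamma$. So $\psi(u)$ differs from the average of $\psi$ on $S_{a'}$ by at most $(k-1)\gamma+\sqrt{2E_Q(\psi)\log(a'/k)}$. The same holds for $v$, with its own final square.

If $a\le n$, both final squares equal $Q$. Otherwise, their uniform distributions are joined by a horizontal flow of at most $1/n$ on each of fewer than $na$ edges. In both cases the two averages differ by at most $\sqrt{E_Q(\psi)\,s/n}$.

Take $k=\min(a',\lceil r/(4\gamma)\rceil)$, so that $2(k-1)\gamma\le r/2$. If $k<a'$, then $a'\le\lceil r\rceil\le\lceil4\gamma\rceil k\le5\gamma k$. Thus $a'/k\le\min(s,5\gamma)$ in all cases. By Cauchy--Schwarz,
\[
\frac r2\le\sqrt{E_Q(\psi)}\Big(\sqrt{8\log\min(s,5\gamma)}+\sqrt{s/n}\Big)\le3\sqrt{E_Q(\psi)\Lambda(s)} .
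\]
Since $r>s/2$, this gives $E_Q(\psi)\ge s^2/(144\Lambda(s))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $\|\nabla\phi\|_\infty\le1$ and $\|\nabla\phi\|_2^2\le T$, and put $\psi=\gamma\phi$. For each $u$ with $g(u)>0$, apply Lemma~\ref{lem:twopoint} to $u$ and $u^*$. This gives a scale $s_u\ge g(u)$ and a rectangle $Q_u\ni u$ with sides at most $s_u$, such that $E_{Q_u}(\psi)\ge\omega(s_u)/144$.

We make a Vitali selection. Go through the rectangles in nonincreasing order of $s_u$, and keep each one which is disjoint from those already kept. For each kept rectangle, with scale $s$, mark all blocks of scale $s$ which contain a pixel within $L_\infty$ distance $s-1$ of it. These pixels form a rectangle with sides less than $3s$, so this marks at most $4\times4$ blocks. The kept rectangles are disjoint, so the marked blocks have total weight at most
\[
16\cdot144\,\|\nabla\psi\|_2^2\le(48\gamma)^2T .
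\]
Every $Q_u$ meets a kept rectangle of scale at least $s_u$. Hence $u$ lies in a marked block of scale at least $s_u$. Discard repeated blocks, and blocks contained in a marked block of larger scale. The remaining family $\mathcal A$ is disjoint, and each $u$ with $g(u)>0$ still lies in some $B\in\mathcal A$ with $s_B\ge g(u)$. Therefore
\[
\sum_ux_u\,g(u)\le\sum_{B\in\mathcal A}s_B\,x(B)\le P_x(\gamma).
\]
If $W_1(x,\tx)\le\gamma b\tau-P_x(\gamma)$, then Equation~\ref{eq:dual} gives $\ip\phi{\tx-x}\le b\tau$. Thus $K(\tx-x,T)\le b\tau$, and Lemma~\ref{lem:smooth} applies.
\end{proof}

\subsection{Optimality for every image}

We turn the blocks which realize the penalty into an attack. The first step is to place a peak in each block, away from at least half of its mass.

\begin{lemma}\label{lem:peak}
Let $\gamma\ge1$, and let $B$ be a block of scale $s\le m$. There are a set $B'\subset B$ with $x(B')\le x(B)/2$, a pixel $v_B\in B'$, and a function $\psi_B\ge0$ vanishing outside $B'$, such that
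\[
\psi_B(v_B)=s,\qquad\|\nabla\psi_B\|_\infty\le29\gamma,\qquad\|\nabla\psi_B\|_2^2\le600\,\omega(s).
\]
\end{lemma}

\begin{proof}
The block contains two disjoint rectangles of its full height and of width $s/2$. Let $B'$ be one with the smaller mass. Either $B'$ has height at least $s$, or it spans all rows. So we can choose $v_B$ such that $B'$ contains every pixel $u$ with $\|u-v_B\|_\infty<s/4$. Put $\lambda=\min(s,5\gamma)\ge2$ and $z=s/(4\lambda)\ge\frac14$, and define
\[
\psi_B(u)=\frac s{\log\lambda}\,\max\Big(0,\ \log\frac{s/4}{\max(\|u-v_B\|_\infty,\,z)}\Big).
\]
This function has the required support and the required value at $v_B$. It changes only across edges joining the $L_\infty$ spheres of radii $k$ and $k+1$ about $v_B$, for $0\le k<s/4$. There are at most $4(2k+1)$ such edges, and across each the change is at most
\[
\frac{s}{\max(k,z)\log\lambda}\le\frac{4\lambda}{\log\lambda}\le29\gamma .
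\]
Let $k_0=\lceil z\rceil\le4z$. Then
\[
\sum_{0\le k<s/4}\frac{4(2k+1)}{\max(k,z)^2}\le\frac{4k_0^2}{z^2}+\sum_{k_0\le k<s/4}\frac{12}k\le76+12\log\lambda\le122\log\lambda .
\]
So $\|\nabla\psi_B\|_2^2\le122s^2/\log\lambda$. If $s\le n$, then $\Lambda(s)\le1+\log\lambda\le2.45\log\lambda$, and this bound is at most $300s^2/\Lambda(s)\le600\,\omega(s)$.

If $s>n$, we have a second candidate, $\max(0,s-4c(u))$, where $c(u)$ is the horizontal distance from $u$ to $v_B$. Its slopes are at most $4$ and its variation along each row is at most $2s$, so its squared gradient norm is at most $8sn$. The better of the two candidates has squared gradient norm at most
\[
\min\Big(\frac{122s^2}{\log\lambda},\ \frac{8s^2}{s/n}\Big)\le\frac{130s^2}{\Lambda(s)}\le600\,\omega(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\tau>0$ and $T=2\tau+2\log2$. Let $Z=\sum_e\alpha_e\zeta_e$, where the $\zeta_e$ are independent Laplace variables of scale $1$, $\|\alpha\|_\infty\le1$ and $0<\|\alpha\|_2^2\le T$. Then $\Pr(Z>12\tau)\le\frac12e^{-\tau}$.
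\end{lemma}

\begin{proof}
We have $\E e^{Z/2}=\prod_e(1-\alpha_e^2/4)^{-1}\le e^{T/3}$, so $\Pr(Z>z)\le e^{T/3-z/2}$. If $\tau\ge\frac12$, then $T\le5\tau$, and $\Pr(Z>12\tau)\le e^{-T/2}=\frac12e^{-\tau}$.

If $\tau<\frac12$, then $T<2.4$ and $\Pr(Z>6)\le\frac14$. The density of $Z$ is even and log-concave, so it is nonincreasing on $[0,\infty)$. Hence $\Pr(0<Z\le12\tau)\ge2\tau\Pr(0<Z\le6)\ge\tau/2$. It follows that $\Pr(Z>12\tau)\le\frac12(1-\tau)\le\frac12e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Here $1-p=\frac12e^{-\tau}$ and $T=2\tau+2\log2$. Since $b\tau\le\hat\rho\le m/8$, there is $\gamma\in\{2,4,8,\dots\}$ with $2\hat\rho\le\gamma b\tau<4\hat\rho\le m/2$. By the definition of $\hat\rho$,
\[
P_x(\gamma)\ge\gamma b\tau-\hat\rho\ge\hat\rho .
\]
Let $\mathcal A$ attain $P_x(\gamma)$. If $\mathcal A$ uses a scale larger than $m$, it consists of the whole image, and we lower that scale to the power of two in $(m/2,m]$. This does not increase the weight, and leaves a value above $m/2\ge\hat\rho$. In either case, all scales are now at most $m$, and
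\[
\sum_{B\in\mathcal A}s_B\,x(B)\ge\hat\rho,\qquad\sum_{B\in\mathcal A}\omega(s_B)\le(48\gamma)^2T .
\]
Apply Lemma~\ref{lem:peak} to each block, and let $\psi=\max_{B\in\mathcal A}\psi_B$. On every edge, $|(\nabla\psi)_e|\le\max_B|(\nabla\psi_B)_e|$. Since $600\cdot48^2\le1200^2$, the vector $\alpha=\nabla\psi/(1200\gamma)$ satisfies the hypotheses of Lemma~\ref{lem:tail}.

Let $S=\sum_Bs_B\,x(B\setminus B')\ge\hat\rho/2$ and $\eta=\hat\rho/(4S)\le\frac12$. In each block, move a fraction $\eta$ of the mass of every pixel of $B\setminus B'$ to $v_B$, and call the resulting image $\tx$. Each block has diameter less than $4s_B$. The blocks are disjoint, so $\psi$ vanishes on $B\setminus B'$ and equals $s_B$ at $v_B$. Hence
\[
W_1(x,\tx)\le4\eta S=\hat\rho,\qquad\ip\psi{\tx-x}=\eta S=\frac{\hat\rho}4>\frac{\gamma b\tau}{16}.
\]
Let the base classifier assign $y$ to class~1 exactly when $\ip\psi{y-x}\le\gamma b\tau/16$. Under noise of scale $b/C$, the variable $\ip{\nabla\psi}\xi$ has the law of $1200\gamma bZ/C$. With $C=16\cdot12\cdot1200$, Lemma~\ref{lem:tail} gives $\barf_1(x)=\Pr(Z\le12\tau)\ge p$. At $\tx$, class~1 requires $Z$ to be at most a strictly negative number. Since $Z$ has an even positive density, $\barf_1(\tx)<\frac12$.
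\end{proof}

\subsection{Two corollaries}

\begin{corollary}\label{cor:strict}
If $n\ge2$, then the radius $\frac b2\int_{p_B}^{p_A}dp/\min(q(p),\frac38)$ is certified at every image. When $p_B=1-p_A$, this radius is strictly larger than $b\tau$. If also $p_A\ge\frac58$, the excess is $(\frac13-\log\frac43)\,b>0.045\,b$.
\end{corollary}

\begin{proof}
Every edge $e$ lies on a unit square, with other sides $e_1,e_2,e_3$. The gradient of $G$ lies in the range of $\nabla$, so $\partial_eG=\pm\partial_{e_1}G\pm\partial_{e_2}G\pm\partial_{e_3}G$, with signs fixed by the orientations. By Equation~\ref{eq:score}, $b\,\partial_eG=\E[YX]$, where $X=\frac14(3\epsilon_e\pm\epsilon_{e_1}\pm\epsilon_{e_2}\pm\epsilon_{e_3})$. Since $X\epsilon_e\ge0$, we have $\E|X|=\E[X\epsilon_e]=\frac34$. Since $X$ is symmetric and $0\le Y\le1$, we get $|\E[YX]|\le\frac38$. Together with $|b\,\partial_eG|\le q$ and Equation~\ref{eq:flow}, this lets us take $D(p)=\min(q(p),\frac38)\,W_1(x,\tx)$ in the proof of Lemma~\ref{lem:smooth}. The remaining claims follow by evaluating the integral.
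\end{proof}

\begin{corollary}\label{cor:color}
Consider color images of total mass one, with independent flow noise in each channel. Suppose that $x$ and $\tx$ have the same mass in each channel, and that $W_1$ permits no transport between channels. Then Theorem~\ref{thm:main} holds, with $M$ the largest entry of $x$ over all channels.
\end{corollary}

\begin{proof}
Let $\nabla$ act on the disjoint union of the channel grids, and define gains and targets within each channel. Lemma~\ref{lem:smooth} and Equation~\ref{eq:dual} do not use connectedness. Lemma~\ref{lem:resist} is applied within one channel. In Lemma~\ref{lem:layer}, walks in different channels use different edges. The proofs of Lemma~\ref{lem:interp} and Theorem~\ref{thm:main} therefore apply unchanged.
\end{proof}

\end{document}
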